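# The Resolution Limit of Unicast Loss Tomography at M/M/1/K Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurements made at the edge of a network carry information about the loss rates of its internal links. Unicast packet pairs determine these rates only up to an ambiguity, because the two packets need not share the same fate. This paper asks how much ambiguity remains when every unicast experiment is allowed, including adaptively chosen trains of any length. We consider a tree of independent stationary links with arbitrary memory. At most one probe is sent per time slot of length $\delta$, and probe spacings are preserved along the paths. We show that two networks are indistinguishable exactly when they differ by moving independent losses across vertices. We then compute the ambiguity when the links are M/M/1/K queues, the observer does not know this, and $\delta$ is small. If probes occupy buffer space and all buffers have size $K\ge2$, the ambiguity has order $\delta^{K-1}$. On trees with one branching vertex we find it exactly, and long packet stripes attain it in the limit. If probes occupy no space, we find the ambiguity exactly on every tree. It has order $\delta^2$ and is attained in the limit by flanking a probe on both sides.

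## I. INTRODUCTION

### A. Background and Motivation

Loss tomography infers the loss rates of internal links from the fates of packets sent between hosts. Unicast methods rely on the tendency of closely spaced packets to be treated alike on shared links. Nowak and Coates [12] allowed this correlation to be imperfect and unknown. They observed that packet pairs then fail to identify the loss rates, and they bounded the resulting ambiguity. They also used an M/M/1/K queue, which plays no part in their estimator, to explain why the ambiguity should be small. For such queues and packets a time $\delta$ apart, their bound has order $\delta$.

Is this ambiguity a defect of pairs, or of unicast measurement itself? A sender could use longer trains, insert gaps, mix destinations, react to earlier losses, and record every loss pattern. We determine what all of these experiments together can resolve. As in [12], the observer assumes no queue model.

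1. For general links, all of the ambiguity comes from moving independent losses from one side of a vertex to the other (Theorem 1).
2. For M/M/1/K links with a common $K\ge2$ and probes that occupy buffer space, the ambiguity is $\Theta(\delta^{K-1})$ as $\delta\to0$. For small $\delta$ and one branching vertex, no experiment improves on long gapless stripes (Theorems 2 and 3).
3. For M/M/1/K links and probes that occupy no space, the one-sided stripe estimator has bias of order $\delta$ at every length. Two-sided probes reduce the ambiguity to $\Theta(\delta^2)$. On every tree, no experiment improves on their limit, provided that $\delta$ is small or the loads are at most $1/2$ (Theorems 4 and 5).

The main work lies in the lower bounds. They require a second network that reproduces the outcome law of every experiment, and its existence amounts to the nonnegativity of infinitely many alternating sums.

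### B. Related Work

Multicast probes identify link loss rates [4] and temporal loss characteristics [1]. Packet-pair methods appear in [9, 12]. The closest work is that of Duffield, Lo Presti, Paxson and Towsley [7]. They proposed stripes and showed, in an M/M/1/K model, that longer stripes improve the correlation. These results concern particular estimators. To our knowledge, the best resolution over all unicast experiments has not been determined before. Inference within a known queueing model, as in [2], is a different problem, and our limits do not apply to it.

Theorem 1 is analogous to the identifiability of link delay distributions up to shifts [5]. Our two-sided probe borrows its addressing pattern and name from the sandwich probe of [6], which measures delay differences.

Removing independent noise from a binary process is called *extractability* by Broman, Häggström and Steif [3], who survey earlier results including those of Hajek and Berger [8]. They show that uniformly positive single-site conditional probabilities need not allow any noise to be removed [3, Theorem 3.2]. In the queueing regimes above, we show that the single-loss constraints give the exact removable amount. The induction in Section IV-B follows the pattern of Worpitzky's $1/4$ criterion for continued fractions.

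### C. Organization

Section II describes the model, and Section III characterizes indistinguishable networks. Sections IV and V treat the two kinds of probes. Section VI concludes. The Appendix proves the inequalities used in Section IV.

## II. PROBLEM STATEMENT, LINK MODELS, AND MEASUREMENTS

### A. Problem Setup

The network is a known finite tree with source $0$ and receivers at the leaves. The source has one child, the internal vertex $1$. Every internal vertex has at least two children. Edge $i$ joins vertex $i$ to its parent $i^-$. Time is divided into slots of length $\delta$, and a probe is labelled by the slot in which it is sent.

### B. Loss Models

A *link* is a family of numbers $W(A|S)$, indexed by finite sets $A\subseteq S\subset\mathbb Z$. The number $W(A|S)$ is the probability that exactly the probes $A$ pass when the probes $S$ are offered. We require the following.

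- **L1.** $W$ is shift invariant, $\sum_AW(A|S)=1$, and $W(S|S)>0$.
- **L2.** $W$ is causal: under $W(\cdot|S)$, the marginal of $A\cap(-\infty,t]$ is $W(\cdot|S\cap(-\infty,t])$.
- **L3.** $W\ge0$.

The success probability of the link is $p=W(\{0\}|\{0\})$. Different links act independently.

A *signed link* need satisfy only L1 and L2. These two conditions are preserved by series composition, $(W'W)(A|S)=\sum_RW'(A|R)W(R|S)$. For $c>0$ put
$$T_c(A|S)=c^{|A|}(1-c)^{|S\setminus A|}.$$
For $c\le1$ this link passes each probe independently with probability $c$. For $c>1$ it is signed. In all cases $T_cT_{c'}=T_{cc'}$.

Now consider a stationary M/M/1/K queue with arrival rate $\lambda>0$, service rate $\mu>0$ and load $\rho=\lambda/\mu$. Its stationary law is $\pi_n\propto\rho^n$ on $\{0,\dots,K\}$. Its transition matrices $P_t$ are self-adjoint and positive definite for $\langle f,g\rangle=\sum_n\pi_nf(n)g(n)$. Write $P=P_\delta$. A probe is lost when it finds the queue full.

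Let $D$ be multiplication by the indicator $\mathbf 1_K$ of the full state, and let $B=I-D$. Define $(Ug)(n)=g(n+1)$ for $n<K$, and $(Ug)(K)=0$. We distinguish two kinds of probes.

- An admitted *full-size probe* joins the queue, as in [12]. We set $M=U$.
- A *virtual probe* leaves the queue unchanged. We set $M=B$.

For $S\subseteq\{1,\dots,L\}$ the resulting link is
$$W(A|S)=\langle \mathbf 1,PN_1PN_2\cdots PN_LP\mathbf 1\rangle,\tag{1}$$
where $N_t$ equals $M$ on $A$, $D$ on $S\setminus A$, and $I$ off $S$. Expanding slot by slot shows that $T_yWT_{1/x}$ is also given by (1), after the substitutions
$$M\mapsto\frac yxM,\qquad D\mapsto\frac1x\big[D-(y-1)M+(x-1)I\big].\tag{2}$$

We use two standard facts. For nonnegative functions, write $u\preceq u'$ if $u(n)u'(l)\ge u(l)u'(n)$ for all $n<l$. For positive $u$ this says that $u'/u$ is nondecreasing.

**F1.** All $2\times2$ minors of a birth–death transition matrix are nonnegative [11]. The same is true of $U$, of $B$, and of the adjoint $U^*$, which is given by $(U^*h)(n)=h(n-1)/\rho$ and $(U^*h)(0)=0$. By the Cauchy–Binet formula, all these operators preserve $\preceq$. In particular $P_t$ preserves monotonicity.

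**F2.** As $t\to0$, we have $P_t(n,n+k)\sim(\lambda t)^k/k!$ and $P_t(n,n-k)\sim(\mu t)^k/k!$. Also $P_t(n,l)$ is positive, continuous in $t>0$, and tends to $\pi_l$ as $t\to\infty$. Hence
$$(P_tu)(n+1)\le\frac{C}{\min(t,1)}(P_tu)(n)\qquad(u\ge0,\ t>0).\tag{3}$$

Constants $C$ depend only on the queue parameters and the tree.

### C. Measurement Framework

A *schedule* is a finite set of slots with one receiver assigned to each. Its outcome is the set of probes received. Two networks on the same tree are *indistinguishable* if every schedule has the same outcome law in both.

By causality, the probability of any finite history of an adaptive experiment is the product of the experimenter's decision probabilities and an outcome probability for a fixed schedule. Adaptive experiments therefore cannot separate indistinguishable networks either.

The *identified set* consists of the vectors $(p_i')$ of all networks indistinguishable from the true one. The *ambiguity* of $p_i$ is the diameter of the $i$-th projection of this set. Given two values in that projection, every estimator errs by at least half their difference, with probability at least $1/2$, in one of the two networks. This holds for any number of probes.

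### D. Scope of the Modeling Assumptions

Stationarity and independence between links are assumed as in [12]. We also assume that probes keep their spacing from link to link, so dispersion by queueing is neglected. Only losses are observed.

The two probe models are idealizations. The effect of probe size on loss depends in practice on whether buffers are measured in packets or in bytes [13].

## III. INDISTINGUISHABLE NETWORKS

### A. Moving Independent Losses

Let $\phi$ be a positive function on the vertices that equals $1$ at the source and the receivers. Put
$$W_i'=T_{\phi(i)}\,W_i\,T_{1/\phi(i^-)}.\tag{4}$$
Since $T_c$ acts on each probe separately, it may be applied before or after the probes are split at a vertex. The new factors thus cancel, and the outcome laws are unchanged.

We prove the converse for signed links, by induction on the tree. A single edge is immediate. Otherwise, let $W$ be the top link and let $V_j$ be the end-to-end kernels of the branches below it. Write $S_j$ for the part of $S$ addressed to branch $j$, suppressing the destinations within a branch. The outcome law is
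$$\sum_{A\subseteq R\subseteq S}W(R|S)\prod_jV_j(A_j|R_j).\tag{5}$$
Suppose that a primed network has the same values (5).

First take $A=S$, and put $\gamma(S)=W'(S|S)/W(S|S)$. Addressing all probes to branch $j$ gives $V_j'(S|S)/V_j(S|S)=1/\gamma(S)$. Splitting them between two branches then gives $\gamma(S_1\cup S_2)=\gamma(S_1)\gamma(S_2)$ for disjoint sets. By shift invariance, $\gamma(S)=c^{|S|}$ for some $c>0$.

Replace $W'$ by $T_{1/c}W'$ and each $V_j'$ by $V_j'T_c$. This preserves (5). The differences $\Delta=W'-W$ and $\Delta_j=V_j'-V_j$ now vanish on patterns with no loss.

Suppose that they vanish on patterns with fewer than $k$ losses, and let $|S\setminus A|=k$. Only terms of (5) in which one factor carries all $k$ losses can differ between the networks. Hence
$$\Delta(A|S)\prod_jV_j(A_j|A_j)+W(S|S)\sum_{j:\,S\setminus A\subseteq S_j}\Delta_j(A_j|S_j)\prod_{l\ne j}V_l(S_l|S_l)=0.\tag{6}$$
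If $k\ge2$, address the lost probes to more than one branch, which makes the sum empty. If $k=1$, address the lost probe $t$ to a branch $j$ and all others to a different branch. The sum then vanishes because $\Delta_j(\emptyset|\{t\})=-\Delta_j(\{t\}|\{t\})=0$.

In both cases $\Delta(A|S)=0$, and this quantity does not depend on destinations. Addressing all probes to branch $j$ in (6) now gives $\Delta_j(A|S)=0$.

Thus the original kernels satisfy $W'=T_cW$ and $V_j'T_c=V_j$. Applying the induction hypothesis to each branch, with top link $W_j'T_c$, gives the following theorem.

**Theorem 1** *Two networks are indistinguishable if and only if they are related by (4) for a positive $\phi$ equal to $1$ at the source and receivers. The identified set consists of the vectors $p_i'=p_i\phi(i)/\phi(i^-)$ for which all kernels (4) are nonnegative.*

### B. Removable Losses and Stripes

The amounts of independent loss that can be removed at the output and at the input of a link are
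$$\alpha=\max\{s\ge0:T_{1+s}W\ge0\},\qquad\beta=\max\{s\in[0,1):WT_{1/(1-s)}\ge0\}.$$
Both sets are intervals, since further thinning preserves nonnegativity. They are compact, since the constraints are closed and success probabilities cannot exceed one.

For any internal vertex $v$, we may take $\phi(v)=1+\alpha_v$ and $\phi=1$ elsewhere. Every edge has an internal endpoint, and so
$$\text{ambiguity of }p_i\ \ge\ p_i\,\frac{\alpha_v}{1+\alpha_v}\qquad(v\text{ an internal endpoint of edge }i).\tag{7}$$
For both queue models, $P_{\delta/2}(D-sM)P_{\delta/2}$ has positive entries when $s$ is small. By (2), $\alpha>0$. Thus no success probability in a tree of such queues is identifiable, for any $\delta>0$.

A *stripe* is the set $S=\{0,\dots,m\}$. With $A=\{1,\dots,m\}$, define
$$\alpha^{(m)}=\frac{W(A|S)}{W(S|S)},\qquad\beta^{(m)}=\frac{W(A|S)}{W(A|A)}.$$
The $(A|S)$ entries of $T_{1+s}W$ and $WT_{1/(1-s)}$ are positive multiples of $\alpha^{(m)}-s$ and $\beta^{(m)}-s$. Therefore $\alpha\le\alpha^{(m)}$ and $\beta\le\beta^{(m)}$.

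Suppose that vertex $1$ is the only branching vertex. Theorem 1 shows that $p_1'$ ranges over exactly
$$\big[\,p_1(1-\min_b\beta_b),\ p_1(1+\alpha_1)\,\big],\tag{8}$$
where $b$ runs over the receivers. The other coordinates are $p_a'=q_a/p_1'$, where $q_a$ is the success probability of the path to $a$.

Stripes give observable versions of these endpoints. Send probe $0$ to $a$ and the probes $A$ to $b\ne a$. Let $r_1$ be the probability that all arrive, and $r_2$ the probability that all of $A$ arrive. Let $r_3$ be the probability that exactly $A$ arrives when the whole stripe is sent to $b$. By (5),
$$\begin{aligned}r_1&=W_1(S|S)\,p_a\,W_b(A|A),\\ r_2&=[W_1(S|S)+W_1(A|S)]\,W_b(A|A),\\ r_3&=W_1(A|S)W_b(A|A)+W_1(S|S)W_b(A|S).\end{aligned}$$
For arbitrary links we therefore have
$$q_a\frac{r_2-r_3}{r_1}=p_1\big(1-\beta_b^{(m)}\big)\ \le\ p_1\ \le\ p_1\big(1+\alpha_1^{(m)}\big)=q_a\frac{r_2}{r_1}.\tag{9}$$
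We call the right side the *one-sided stripe estimator*. For $m=1$ it is the packet-pair estimator that assumes perfect correlation.

## IV. M/M/1/K QUEUES WITH FULL-SIZE PROBES

In this section $K\ge2$ and $M=U$.

### A. Long Stripes

Put $g_m=(PU)^m\mathbf 1$. For a stripe, (1) gives
$$W(A|S)=\pi_Kg_m(K),\qquad W(S|S)=\langle\mathbf 1,Ug_m\rangle,\qquad W(A|A)=\langle\mathbf 1,g_m\rangle.$$
Column $0$ of $PU$ is zero, and all other entries are positive. By the Perron–Frobenius theorem, $g_m/\theta^m$ converges to a positive vector $\psi$ with $PU\psi=\theta\psi$. Hence
$$\alpha^{(m)}\to\alpha^*=\frac{\pi_K\psi(K)}{\langle\mathbf 1,U\psi\rangle},\qquad\beta^{(m)}\to\beta^*=\frac{\pi_K\psi(K)}{\langle\mathbf 1,\psi\rangle}=\theta\alpha^*.\tag{10}$$

Let $\epsilon=\mu\delta$. Put $b_k=1/k!$ for $k\ge0$, and $b_k=0$ for $k<0$. By F2, $\epsilon^{l-n-1}P(n,l-1)\to b_{n-l+1}$ as $\delta\to0$. The matrix
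$$H=(b_{n-l+1})_{1\le n,l\le K}$$
is primitive. Let $\eta$ be its Perron vector and $\vartheta$ its Perron eigenvalue, and set $\eta(0)=\eta(1)/\vartheta$. By continuity of simple eigenvectors, $\psi$ can be normalized so that
$$\psi(n)/\epsilon^n\to\eta(n)\quad(0\le n\le K),\qquad\theta/\epsilon\to\vartheta.\tag{11}$$

We next show that $\eta$ is strictly log-concave. A nonnegative sequence without internal zeros is log-concave exactly when its Toeplitz matrix has nonnegative $2\times2$ minors, and convolution preserves this property [10]. The vectors $H^k\mathbf 1$ are therefore log-concave, and so is $(\eta(1),\dots,\eta(K))$.

For $0\le n\le K$ we have the convolution identity $\vartheta\eta(n)=\sum_{l=0}^{K-1}\eta(l+1)b_{n-l}$. Keeping one term of the Cauchy–Binet expansion gives
$$\vartheta^2\big[\eta(n)^2-\eta(n-1)\eta(n+1)\big]\ge\eta(1)^2\big(b_n^2-b_{n-1}b_{n+1}\big)>0\qquad(0<n<K).$$

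By (11), $\psi$ is decreasing and log-concave for small $\delta$. Thus $\psi\preceq\mathbf 1$ and $U\psi\preceq\psi$. Applying $P$ to the second relation gives $\psi\preceq P\psi$. Consequently $\psi\preceq g$ implies both $\psi\preceq Pg$ and $\psi\preceq PUg$. Induction now yields two properties.

- **G1.** Any $g$ obtained from $\mathbf 1$ by applying $P$ and $PU$ in any order is positive and nonincreasing, and $g/\psi$ is nondecreasing.
- **G2.** Any $h$ obtained from $\mathbf 1$ by applying $P$ and $PU^*$ in any order is positive and nondecreasing.

### B. Patterns with Several Losses

We show that $\alpha\ge\alpha^*$ and $\beta\ge\beta^*$. Let $(V,s)$ be either $(U,\alpha^*)$ or $(I,\beta^*)$. By (2), we must prove that (1) remains nonnegative when every $D$ is replaced by $D-sV$.

Fix $A\subseteq S$, and let $t_1<\dots<t_r$ be the slots of $S\setminus A$. Call the product (1) with $V$ at all of these slots the *reference product*. For $J\subseteq\{1,\dots,r\}$, form the product with $D$ at the slots indexed by $J$ and $V$ at the others. Let $w(J)>0$ be its ratio to the reference product. The claim is that
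$$\sum_J(-s)^{r-|J|}w(J)\ge0.\tag{12}$$

Put $w_j=w(\{j\})$, and for $j<k$ put $c_{jk}=w(\{j,k\})/w_j-w_k$. Since $D$ has rank one,
$$w(J\cup\{j,k\})=w(J\cup\{j\})\,(w_k+c_{jk})\qquad(J\subseteq\{1,\dots,j-1\}).\tag{13}$$
The Appendix proves that, for $\delta$ below a threshold independent of $A$ and $S$,
$$w_j\ge s,\qquad c_{jk}\ge0,\qquad4s\,c_{j-1,k}\le c_{j-1,j}\,c_{jk}\quad(1<j<k).\tag{14}$$

To deduce (12), define a linear functional on multilinear polynomials in $L_1,\dots,L_r$ by $\mathcal E\big[\prod_{j\in J}L_j\big]=w(J)$. Let $\Pi_j=\prod_{i\le j}(L_i-s)$, and set
$$\zeta_j=\mathcal E[\Pi_j],\qquad\ell_j=\mathcal E[\Pi_{j-1}L_j],\qquad G_j(k)=\mathcal E[\Pi_j(L_k-w_k)]\quad(k>j).$$
Then $\zeta_0=1$ and $G_0=0$. The definitions and (13) give
$$\begin{aligned}\ell_j&=G_{j-1}(j)+w_j\zeta_{j-1},\\ \zeta_j&=G_{j-1}(j)+(w_j-s)\zeta_{j-1},\\ G_j(k)&=\ell_jc_{jk}-sG_{j-1}(k).\end{aligned}$$

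We claim that $\zeta_j\ge0$, $\ell_j\ge0$, and $\frac12\ell_jc_{jk}\le G_j(k)\le\ell_jc_{jk}$ for all $k>j$. This is immediate for $j=1$. If it holds for $j-1$, then $\zeta_j\ge0$ and $\ell_j\ge\frac12\ell_{j-1}c_{j-1,j}$. By (14),
$$0\le sG_{j-1}(k)\le s\,\ell_{j-1}c_{j-1,k}\le\tfrac14\ell_{j-1}c_{j-1,j}c_{jk}\le\tfrac12\ell_jc_{jk}.$$
This proves the claim for $j$. The sum in (12) is $\zeta_r$, so it is nonnegative. Together with (10) and (11), this establishes the following result.

**Theorem 2** *Fix $K\ge2$ and $\lambda,\mu>0$, and use full-size probes. For all sufficiently small $\delta$, the removable losses equal the long-stripe limits (10): $\alpha=\alpha^*$ and $\beta=\beta^*$. As $\delta\to0$,*
$$\alpha\sim\frac{\eta(K)}{\eta(1)}\,\rho^K(\mu\delta)^{K-1},\qquad\beta\sim\vartheta\,\frac{\eta(K)}{\eta(1)}\,(\lambda\delta)^K.$$

For example, $K=2$ gives $\alpha\sim\rho^2\mu\delta/\sqrt2$, while a pair gives $\alpha^{(1)}\sim\rho^2\mu\delta$. For larger buffers the gain over pairs is a power of $\delta$.

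### C. Trees

With one branching vertex, Theorem 2 shows that the bounds (9), with the best choice of $b$, converge to the endpoints of (8). On any tree, (7) gives ambiguity of order at least $\delta^{K-1}$.

For the matching upper bound, suppose that all kernels (4) are nonnegative. Put $x=\phi(i^-)$ and $y=\phi(i)$. By (2), the stripe with $m=K-1$ satisfies
$$W_i(A|S)-(y-1)W_i(S|S)+(x-1)W_i(A|A)\ge0.$$
A full queue needs $K-1$ services to admit the probes $A$, so $W_i(A|S)=O(\delta^{K-1})$. An empty queue with no other arrivals admits all $K$ probes, so the other two probabilities are bounded away from zero. Hence
$$y-1\le C\big(\delta^{K-1}+(x-1)^+\big),\qquad1-x\le C\big(\delta^{K-1}+(1-y)^+\big).$$
Iterate the first inequality down from the source and the second up from the receivers. This gives $|\phi-1|\le C\delta^{K-1}$ at every vertex, and completes the proof of the next theorem.

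**Theorem 3** *Consider a fixed tree of M/M/1/K queues with a common $K\ge2$, fixed rates that may vary by link, and full-size probes. As $\delta\to0$, every success probability has ambiguity $\Theta(\delta^{K-1})$. If there is one branching vertex and $\delta$ is sufficiently small, the stripe bounds (9), optimized over $b$, converge as $m\to\infty$ to the exact identified interval (8).*

## V. M/M/1/K QUEUES WITH VIRTUAL PROBES

In this section $K\ge1$ and $M=B$.

### A. Sandwich Probes

On functions vanishing at $K$, the operator $BPB$ has eigenvalues $1>\sigma_0>\sigma_1\ge\dots\ge\sigma_{K-1}>0$. Let $\chi_j$ be corresponding orthonormal eigenfunctions, with $\chi_0$ positive below $K$. Define
$$s_j=\pi_K\,(P\chi_j)(K)^2/\sigma_j^2,$$
and put $s_1=\infty$ if $K=1$.

Let $Q=P_{\delta/2}$, $\hat B=QBQ$ and $v=Q\mathbf 1_K/\sqrt{\pi_K}$, so that $QDQ=v\langle v,\cdot\rangle$. The vectors $Q\chi_j/\sqrt{\sigma_j}$, together with one vector of eigenvalue $\sigma_K=0$, form an orthonormal eigenbasis of $\hat B$. The coordinates of $v$ in this basis satisfy $v_j^2=s_j\sigma_j$ for $j<K$.

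For a stripe of any length,
$$\alpha^{(m)}=\frac{\langle\mathbf 1,\hat B^m\mathbf 1\rangle}{\langle\mathbf 1,\hat B^{m+1}\mathbf 1\rangle}-1\ge\frac1{\sigma_0}-1.\tag{15}$$
A *sandwich* has $S=\{-m,\dots,m\}$ and $A=S\setminus\{0\}$. For a sandwich,
$$\frac{W(A|S)}{W(S|S)}=\frac{\langle v,\hat B^m\mathbf 1\rangle^2}{\langle\mathbf 1,\hat B^{2m+1}\mathbf 1\rangle}\longrightarrow\frac{v_0^2}{\sigma_0}=s_0.\tag{16}$$
As in Section III-B, this ratio bounds $\alpha$ from above, so $\alpha\le s_0$.

Now take $s=\min(s_0,s_1)$ and $\hat N=Q(D-sB)Q$. An empty slot contributes $P=(1+s)\hat B+\hat N$. To prove $T_{1+s}W\ge0$, it therefore suffices to show that $\langle\mathbf 1,u\rangle\ge0$ whenever $u$ is obtained from $\mathbf 1$ by applying $\hat B$ and $\hat N$ in any order.

Consider the cone of vectors with coordinates $v_jy_j$, where
$$0\le y_j\le y_0+y_1\qquad(0\le j\le K).$$
Since $\mathbf 1=\hat B\mathbf 1+\sqrt{\pi_K}\,v$, the vector $\mathbf 1$ has $y_j=\sqrt{\pi_K}/(1-\sigma_j)$ and lies in the cone. The operator $\hat B$ sends $y_j$ to $z_j=\sigma_jy_j$. It preserves the cone because the $\sigma_j$ are nonincreasing.

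The operator $\hat N$ sends $y_j$ to $y_j'=\Sigma-sz_j$, where $\Sigma=\sum_lv_l^2y_l\ge s(z_0+z_1)$. Hence $y_j'\ge0$, and
$$y_0'+y_1'=2\Sigma-s(z_0+z_1)\ge\Sigma\ge y_j'.$$
So $\hat N$ also preserves the cone. Any two vectors in the cone have a nonnegative inner product. For every $\delta$, we conclude that
$$\min(s_0,s_1)\le\alpha\le s_0.\tag{17}$$

### B. Comparing the First Two Modes

It remains to show that $s_1\ge s_0$. We may assume $K\ge2$.

*Small $\delta$.* The matrix $(BPB-B)/\delta$ converges to the generator of the queue killed at $K$. That generator has simple negative eigenvalues, so $1-\sigma_j=\Theta(\delta)$ for $j<K$. Up to sign, $\sqrt{\pi_n}\chi_j(n)$ converges to a Euclidean unit vector $e_j$ satisfying
$$e_j(n-1)+e_j(n+1)=\xi_je_j(n)\quad(0\le n<K),\qquad e_j(-1)=\rho^{-1/2}e_j(0),\quad e_j(K)=0.$$
Here $\xi_0>\xi_1>\cdots$. By F2, $s_j/\delta^2\to\lambda\mu\,e_j(K-1)^2$.

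The recurrence shows that $e_j(n)^2+e_j(n+1)^2-\xi_je_j(n)e_j(n+1)$ does not depend on $n$. Comparing $n=-1$ with $n=K-1$ gives
$$e_j(K-1)^2=e_j(0)^2\big(1+\rho^{-1}-\xi_j\rho^{-1/2}\big).$$
Thus $f=e_1/e_0$ satisfies $f(K-1)^2>f(0)^2$. The recurrence also gives
$$e_0(n)e_1(n+1)-e_0(n+1)e_1(n)=(\xi_1-\xi_0)\sum_{l=0}^ne_0(l)e_1(l).$$
By Sturm's oscillation theorem, $e_0$ is positive and $e_1$ changes sign once. They are orthogonal, so these partial sums never change sign. Hence $f$ is monotone, and $f^2$ is largest at $K-1$. It follows that
$$f(K-1)^2>\sum_{n<K}e_0(n)^2f(n)^2=1.$$
Therefore $s_1>s_0$ for small $\delta$.

*Load at most $1/2$, any $\delta$.* The kernel $P(n,l)\chi_0(l)/(\sigma_0\chi_0(n))$ on $\{0,\dots,K-1\}$ is stochastic and is reversible for $\nu=\pi\chi_0^2$. By F1 it preserves nondecreasing functions. Nondecreasing mean-zero functions span all mean-zero functions. Power iteration therefore lets us choose $\chi_1$ so that $f=\chi_1/\chi_0$ is nondecreasing.

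Extend $f$ to $K$ by the formula $f=\sigma_0P\chi_1/(\sigma_1P\chi_0)$. It remains nondecreasing by F1, and $f(K)^2=s_1/s_0$.

The operator $BP$ preserves nonnegative nonincreasing functions, so $\chi_0$ is nonincreasing. Hence $\nu(0)\ge1-\rho\ge1/2$. Since $f$ has $\nu$-mean zero,
$$\nu(0)|f(0)|\le(1-\nu(0))f(K).$$
Thus $|f|\le f(K)$ everywhere, and $f(K)^2\ge\sum_n\nu(n)f(n)^2=1$. Combining the two cases with (17) gives the next theorem.

**Theorem 4** *Use virtual probes. Suppose that $K=1$, or $\rho\le1/2$, or $\delta$ is sufficiently small given $K,\lambda,\mu$. Then $\alpha$ equals the long-sandwich limit $s_0$. As $\delta\to0$,*
$$\alpha\sim\lambda\mu\,e_0(K-1)^2\,\delta^2,$$
*whereas the relative bias $\alpha^{(m)}$ of the one-sided stripe estimator is at least $1/\sigma_0-1=\Theta(\delta)$ for every $m$.*

### C. Trees

When $M=B$, the two operators in (2) are $(y/x)B$ and $I-(y/x)B$. The kernel (4) therefore depends only on $\phi(i)/\phi(i^-)$. It is nonnegative exactly when this ratio is at most $1+\alpha_i$. Every positive vector $p'$ with the correct path products arises from a unique $\phi$. By Theorem 1, the identified set is
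$$\Big\{p':\ 0<p_i'\le p_i(1+\alpha_i)\ \text{for all }i,\quad\prod_{i\text{ on the path to }a}p_i'=q_a\ \text{for all }a\Big\}.\tag{18}$$

To measure its upper limits, send the middle probe of a sandwich to $a$. Send the other probes to a receiver whose path leaves that of $a$ at vertex $i$, or to $a$ itself if $i=a$. Let $q^{(m)}_{a,i}$ be the probability that the middle probe arrives, given that all the others do. Put $q^{(m)}_{a,0}=q_a$.

Each shared edge $j$ contributes a factor $W_j(S|S)/W_j(A|A)$ to $q^{(m)}_{a,i}$. Each remaining edge on the path to $a$ contributes $p_j$. Since $W_i(A|A)=W_i(S|S)+W_i(A|S)$ for virtual probes,
$$\frac{q^{(m)}_{a,i^-}}{q^{(m)}_{a,i}}=p_i\Big(1+\frac{W_i(A|S)}{W_i(S|S)}\Big).\tag{19}$$
By (16) and Theorem 4, we obtain our last result.

**Theorem 5** *Consider any tree of M/M/1/K queues with virtual probes, in which every link satisfies one of the conditions of Theorem 4. Rates and buffer sizes may vary by link. The identified set is (18), and its upper limits $p_i(1+\alpha_i)$ are the limits of the observable ratios (19) as $m\to\infty$. Single probes and sandwiches thus determine the identified set. As $\delta\to0$, every success probability has ambiguity $\Theta(\delta^2)$.*

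## VI. EXTENSIONS AND CONCLUSIONS

In the slotted model, the ambiguity that Nowak and Coates found for packet pairs can be reduced by longer probes, but at M/M/1/K queues it cannot be removed. Each such queue is exactly equivalent to a slightly better link followed by independent losses, and no unicast experiment can tell on which side of a vertex those losses occur. For small $\delta$, the largest removable amount is set by patterns with a single loss. The extremal pattern is a stripe for full-size probes and a sandwich for virtual probes.

Several questions remain. For full-size probes on deeper trees we have found the order of the ambiguity but not its constant. The thresholds on $\delta$ are not explicit. Our optimality statements concern unlimited data, and long stripes rarely arrive intact, so the best probe length under a finite budget is a separate problem. Finally, it would be useful to extend the analysis to links that alter probe spacings.

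## APPENDIX

### I. Proof of the Inequalities (14)

We use the notation of Section IV-B. No constant below depends on $A$, $S$ or the chosen slots. Let $d=1$ if $V=U$, and $d=0$ if $V=I$.

*One loss.* Splitting the reference product at slot $t_j$ writes it as $Z=\langle h,Vg\rangle$, where $g$ and $h$ are as in G1 and G2. Then $w_j=\pi_Kh(K)g(K)/Z$. Define two probability distributions supported on $\{0,\dots,K-d\}$:
$$\omega(n)=\frac{\pi_nh(n)g(n+d)}Z,\qquad\nu(n)=\frac{\pi_n\psi(n+d)}{\langle\mathbf 1,V\psi\rangle}.$$
Recall that $s=\pi_K\psi(K)/\langle\mathbf 1,V\psi\rangle$. Since $h$ and $g/\psi$ are nondecreasing, (11) gives
$$\frac s{w_j}\,\omega(n)\le\nu(n)\le C\delta^n.\tag{20}$$
Summing the first inequality over $n$ proves $s\le w_j$.

*Two losses.* For $k>j$, let $g'$ be the vector that replaces $g$ when $D$ is placed at $t_k$. Every nonnegative function precedes $\mathbf 1_K$ in the order $\preceq$. By F1, the ratio $F=g'/g$ is therefore nondecreasing. With $\mathrm E$ denoting expectation over $n\sim\omega$, we have $w_k=\mathrm EF(n+d)$ and $w(\{j,k\})=w_jF(K)$. Thus
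$$c_{jk}=Y:=F(K)-\mathrm EF(n+d)\ge0.$$

*Three losses.* Put $i=j-1$. Let $h'$ replace $h$ when $D$ is placed at $t_i$. For the same reason, $f=h'/h$ is nondecreasing. We have
$$w_i=\mathrm Ef(n),\qquad w(\{i,j\})=w_jf(K),\qquad w(\{i,k\})=\mathrm E[f(n)F(n+d)].$$
Put $X=f(K)-\mathrm Ef(n)$. The last inequality in (14) becomes
$$\frac s{w_j}\operatorname{Cov}\big(f(n),F(n+d)\big)\le\tfrac14XY.\tag{21}$$

Introduce the nonnegative increments $x_a=f(a)-f(a-1)$ for $1\le a\le K$, and $y_b=F(b+d)-F(b+d-1)$ for $1\le b\le K-d$. Write $\omega_{<a}$ and $\omega_{\ge a}$ for the two tails of $\omega$, and set
$$\Gamma_a=\frac{s\,\omega_{\ge a}}{w_j\,\omega_{<a}}.$$
Expanding $f$ and $F$ in step functions gives $X=\sum_ax_a\omega_{<a}$ and $Y=\sum_by_b\omega_{<b}$. It also shows that the left side of (21) equals
$$\sum_{a,b}x_ay_b\,\omega_{<a}\,\omega_{<b}\,\Gamma_{\max(a,b)}.\tag{22}$$

Let $t\ge\delta$ be the time between slot $t_j$ and the preceding slot of $S$, and put $\tau=\min(t,1)$. Then $h=P_tu$ for some $u\ge0$. Since $g$ is nonincreasing, (3) gives $\omega(n+1)\le(C/\tau)\,\omega(n)$. We claim that
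$$\Gamma_a\le C\delta^a/\tau.\tag{23}$$
If $\omega_{<a}\ge1/2$, this follows from (20). Otherwise $\omega(n)\ge1/(2K)$ for some $n\ge a$. Then (20) gives $s/w_j\le C\delta^n$, while $\omega(a-1)\ge\tau^{n-a+1}/C$. Since $\delta\le\tau$, (23) follows.

By (23), the terms of (22) with $\max(a,b)\ge2$ sum to at most $C\delta XY$. For small $\delta$, it remains to bound the term $a=b=1$ by $XY/8$. Choose a constant $\Lambda$ so large that (23) gives $\Gamma_1\le1/8$ whenever $\tau\ge\Lambda\delta$. That settles this case. We may therefore assume $\delta<1/\Lambda$ and $t<\Lambda\delta$.

*Short gaps.* We first show that
$$x_1\le C\,\big(f(K)-f(1)\big).\tag{24}$$
Write $h=P_tu$ and $h'=P_tu'$, where $u$ and $u'$ are the forward vectors just after the preceding slot of $S$. There are two possibilities.

- That slot is $t_i$. Then $u=V^*h_0$ and $u'=Dh_0$, with $h_0$ as in G2.
- That slot lies in $A$. Then $u=U^*h_0$ and $u'=U^*h_0'$, with $h_0$ as in G2 and $h_0\preceq h_0'$.

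In both cases $u'$ is a nonnegative combination of $u$ and the functions $u\mathbf 1_{\ge a}$ with $2\le a\le K$. Also $u(1)>0$, and (3) gives $u(l+1)\le(C/\delta)u(l)$ for $l\ge1$.

By linearity, it suffices to prove (24) with $f$ replaced by $R=P_t(u\mathbf 1_{\ge a})/P_tu$ for one $a\ge2$. Let $o_n=R(n)/(1-R(n))$. By F2,
$$o_1\le\sum_{l\ge2}\frac{P_t(1,l)u(l)}{P_t(1,1)u(1)}\le C\sum_{l=2}^K(t/\delta)^{l-1}\le C.$$
The ratio $P_t(K,l)/P_t(1,l)$ has order $t^{K+1-2l}$ for $l\ge1$, and order $t^{K-1}$ for $l=0$. For small $\delta$, each of its values with $l\ge a$ is thus at least twice each of its values with $l<a$. Hence $o_K\ge2o_1$, and
$$R(K)-R(1)\ge\frac{2o_1}{1+2o_1}-\frac{o_1}{1+o_1}=\frac{R(1)}{1+2o_1}\ge\frac{R(1)-R(0)}C.$$
This proves (24).

Finally, $X\ge\omega_{<2}\big(f(K)-f(1)\big)$ and $Y\ge y_1\omega(0)$. We also have $\omega_{\ge1}/\omega_{<2}\le\omega(1)+2\omega_{\ge2}/\omega_{<2}$. By (24), (20) and (23), the term $a=b=1$ of (22) satisfies
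$$x_1y_1\,\omega(0)\,\frac{s\,\omega_{\ge1}}{w_j}\le CXY\,\frac{s\,\omega_{\ge1}}{w_j\,\omega_{<2}}\le CXY\big(\nu(1)+2\Gamma_2\big)\le C\delta XY.$$
For small $\delta$ this is at most $XY/8$. This proves (21), and hence (14).
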